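# Which compact sets can be input-to-state stable under time delay?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the compact sets $A\subset\mathbb R^n$, $n\ge3$, that are input-to-state stable (ISS) for some autonomous, locally Lipschitz time delay system in $\mathbb R^n$. A history is measured by its distance from the constant functions with values in $A$. The sets in question are exactly the cell-like ones, that is, those contractible inside each of their neighborhoods. Without delay, or with a time-invariant locally Lipschitz Razumikhin function, only the strictly smaller class of cellular sets can occur. For every delay $\delta>0$ and every $L>2/\delta$, each cell-like set is ISS for a $C^1$ system $\dot x(t)=F(x(t),x(t-\delta))+w(t)$ with Lipschitz constant at most $L$. The constant $2$ is sharp: there is a contractible set that no system with $L\delta<2$ stabilizes, even locally. The results are illustrated on wild sets in $\mathbb R^3$ and on a smooth domain in $\mathbb R^4$.

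## I. Introduction

Time delays enter a control loop whenever measurements or commands have to be transmitted. They are usually treated as a perturbation, and the task is to show that stability survives them. The standard tools are Lyapunov–Krasovskii functionals and Lyapunov–Razumikhin functions; see the survey [3].

Teel [2] derived Razumikhin-type theorems for ISS from the small-gain theorem and applied them to small input delays. Lyapunov theory for the robust stability of sets is developed in [4], and delayed multistable systems are studied in [5]. Sinha, Morărescu and Srikant [1] extended Teel's approach to a compact invariant set $A$. Their theorems start from a Razumikhin function for $A$, or from a feedback that makes $A$ ISS without delay.

Such hypotheses restrict the set itself. A global attractor of a flow in $\mathbb R^n$ is cellular [6], and there are arcs and topological balls in $\mathbb R^3$ that are not even local attractors [7]. For semiflows in Banach spaces one has the weaker condition that a global attractor is cell-like [8]. The known converses realize a cell-like set as an attractor after embedding it in a space of higher dimension [9], [10]. In a control problem, however, the target and the space containing it are prescribed.

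This leads us to ask which compact sets can be ISS, in the sense of [1], for some time delay system, and whether any of them need the delay. We are not aware of an earlier treatment of this question. The contributions are as follows.

1. For $n\ge3$, a compact subset of $\mathbb R^n$ is ISS for some autonomous, locally Lipschitz delay system if and only if it is cell-like. One discrete delay of any prescribed length suffices, with a $C^1$ right-hand side.
2. The product of Lipschitz constant and delay needed to reach all cell-like sets has the sharp threshold $2$.
3. The same sets are exactly those on which the double integrator can be globally stabilized at rest by static $C^1$ feedback.
4. A cell-like set that is not cellular is therefore ISS for a delay system, but for no locally Lipschitz delay-free system. No time-invariant, locally Lipschitz Razumikhin function can certify its stability.

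Section II contains the definitions and the quoted results. Section III proves the necessary conditions and the construction, and compares them with earlier work. Section IV gives examples, and Section V lists what remains open.

## II. Preliminaries

The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. The Euclidean norm is $|\cdot|$, and $|x|_S$ is the distance from $x$ to a set $S$. Smooth means $C^\infty$. For a vector field $X$ we write $XU=\nabla U\cdot X$. Vectors of $\mathbb R^n$ are split as $x=(x_1,x')$, and $e_1=(1,0,\dots,0)$. Throughout, $A\subset\mathbb R^n$ is nonempty and compact, and
$$A_1=A\times\{0\}\subset\mathbb R^{n+1},\qquad K=A\times\{0\}\subset\mathbb R^{2n}.$$

### A. Sets and Lyapunov functions without time delay

**Definition 1.** The set $A$ is *cell-like* if its inclusion into each of its neighborhoods is null-homotopic. It is *cellular* if it has arbitrarily small neighborhoods homeomorphic to a closed $n$-ball.

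Cellular sets and contractible compact sets are cell-like.

**Proposition 1.** *Let $A$ be cell-like.*

1. *$A$ has the Čech cohomology of a point. Every open neighborhood $N$ of $A$ contains a connected open neighborhood $N'$ of $A$ that is null-homotopic in $N$* [13].
2. *If $n\ge3$, then $A_1$ is cellular in $\mathbb R^{n+1}$* [13, §18, Corollary 5A].
3. *If $n=3$, then $A$ has arbitrarily small neighborhoods that are polyhedral, and hence may be taken smooth, handlebodies* [14].

We also use isotopy extension, uniqueness of collars and the disc theorem [16], as well as jet and multijet transversality [17]. By the disc theorem, a smooth closed $m$-ball in $\mathbb R^m$ is the image of the unit ball under a diffeomorphism of $\mathbb R^m$. Moreover, the region between two strictly nested smooth balls is diffeomorphic to $\mathbb S^{m-1}\times[0,1]$.

**Proposition 2** ([4, Lemmas 4.3 and 4.4], [2, Lemma 1]).

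1. *Let $W\ge0$ be continuous on $\mathbb R^m$ and smooth off its compact zero set. Then $\varrho\circ W$ is smooth for some $\varrho\in\mathcal K_\infty$ that is smooth with positive derivative on $(0,\infty)$. One may take $\varrho(s)=s$ for large $s$.*
2. *For each $\alpha\in\mathcal K$ there is $\beta\in\mathcal{KL}$ with the following property. Let $c>0$, and let $y\ge0$ be continuous on $[s,\infty)$ and locally absolutely continuous where positive. If $\dot y\le-\alpha(y)$ almost everywhere on $\{y\ge c\}$, then $y(t)\le\max\{\beta(y(s),t-s),c\}$.*

### B. Set-stability with time delay

Let $\mathcal C=C([-\delta,0],\mathbb R^n)$ carry the supremum norm, and let $x_t(s)=x(t+s)$. The constant function with value $a$ is denoted by $\underline a$. We consider
$$\dot x(t)=f(x_t)+w(t),\tag{1}$$
where $f:\mathcal C\to\mathbb R^n$ is locally Lipschitz and $w$ is measurable with finite essential supremum $\|w\|$. Following [1], put
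$$|\phi|_A=\min_{a\in A}\ \max_{-\delta\le s\le0}|\phi(s)-a|.$$

**Definition 2.** The set $A$ is *ISS* for (1) if all solutions exist for $t\ge0$ and, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$,
$$|x_t|_A\le\beta(|x_0|_A,t)+\gamma(\|w\|),\qquad t\ge0.\tag{2}$$
It is *locally asymptotically stable* if this holds for $w=0$ and all sufficiently small $|x_0|_A$.

Estimate (2) is the $\mathcal{KL}$ form of the notion in [1], with zero offset and no restriction. Either property forces $f(\underline a)=0$ for $a\in A$.

**Proposition 3** (Ryabov and Driver [11], [12]). *Let $f$ have Lipschitz constant $L$ with $\mathrm eL\delta<1$, and let $w=0$. For each $\xi\in\mathbb R^n$ there is exactly one solution on $\mathbb R$ with $x(0)=\xi$ and $\sup_{t\le0}\mathrm e^{t/\delta}|x(t)|<\infty$. These solutions form a continuous flow on $\mathbb R^n$.*

## III. Main Results

### A. Necessary conditions for set ISS

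This subsection uses only $w=0$. We denote by $h_t(\xi)$ the value at time $t$ of the solution with initial history $\underline\xi$. It is continuous in $(t,\xi)$. The first theorem adapts known arguments for attractors [6]–[8].

**Theorem 1.** *If $A$ is ISS for (1), then $A$ is cell-like. It is moreover cellular in each of the following cases.*

1. *The system has no delay, that is, $f(\phi)=g(\phi(0))$.*
2. *There are a locally Lipschitz $V:\mathbb R^n\to\mathbb R$, $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\alpha_3\in\mathcal K$ such that $\alpha_1(|x|_A)\le V(x)\le\alpha_2(|x|_A)$ and, along undisturbed solutions and for $t\ge0$,*
$$V(x(t))=\max_{t-\delta\le s\le t}V(x(s))\ \Longrightarrow\ D^+V(x(t))\le-\alpha_3(|x(t)|_A).$$
3. *$f$ has Lipschitz constant $L$ with $\mathrm eL\delta<1$.*

*Proof.* Let $B$ be a closed ball with $A$ in its interior, and let $N$ be a neighborhood of $A$. By (2), $h_t$ fixes $A$ pointwise and $h_t(B)\subset N$ for large $t$. The inclusion $A\to N$ thus factors through $B$, so it is null-homotopic.

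In case 1, $h_t$ is injective. By invariance of domain, $h_t(B)$ is then a topological ball with $A$ in its interior, so $A$ is cellular.

In case 2, put $g(x)=f(\underline x)$. Applied to constant histories, the implication bounds the Dini derivative of $V$ in the direction $g(x)$ by $-\alpha_3(|x|_A)$. Hence the flow of $g$ fixes $A$ and carries $B$ into $N$, and the argument of case 1 applies.

In case 3, use the flow of Proposition 3. It fixes $A$. The histories of its trajectories through $B$ form a compact subset of $\mathcal C$, so by (2) it carries $B$ into $N$. ∎

For some sets the obstruction persists up to $L\delta=2$.

**Theorem 2.** *For each $n\ge3$ there is a compact contractible set $A\subset\mathbb R^n$ that is not locally asymptotically stable for any system (1) whose Lipschitz constant satisfies $L\delta<2$.*

*Proof.* *Step 1: the set.* Let $Z\subset\mathbb R^n\subset\mathbb S^n$ be a topological $n$-ball whose complement $O=\mathbb S^n\setminus Z$ is connected and has a fundamental group that is not finitely generated. For $n=3$, take the ball bounded by the Alexander horned sphere [18, Example 2B.2]. For larger $n$, take its iterated suspension, which has a complement of the same homotopy type.

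For each $j\ge0$ choose a finite $4^{-j}$-dense subset of $\{2^{-j-1}\le|x|_Z\le2^{-j}\}$. Join each chosen point by a segment to one of its nearest points in $Z$. An interior point of such a segment has a unique nearest point in $Z$. Therefore two segments that meet outside $Z$ are nested, and we keep only the maximal ones. They are disjoint and locally finite in $O$, and their lengths tend to zero.

Let $A$ be the union of $Z$ and these segments. It is compact. It deformation retracts onto $Z$ along the segments, so it is contractible. By construction $|x|_A\le4|x|_Z^2$ for all $x$. Hence, for every $\eta>0$,
$$|x|_A\le\eta^2/4\ \Longrightarrow\ |x|_A\le\eta|x|_Z.\tag{3}$$

*Step 2: nearby solutions do not reach $Z$.* Suppose that $A$ is locally asymptotically stable and $L\delta<2$. Since $f(\underline a)=0$ on $A$, we have $|f(\phi)|\le L|\phi|_A$. Choose $\lambda>0$, and then $\eta>0$, so small that
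$$L(\eta+\lambda\delta/2)\,\mathrm e^{\lambda\delta}<\lambda .$$
Let $N$ be a compact neighborhood of $A$ with smooth boundary. We take it so small that $|h_t(\xi)|_A\le\eta^2/4$ for $\xi\in N$ and $t\ge0$, and $|h_t(\xi)|_A\to0$ uniformly on $N$.

Fix $\xi\in N\setminus Z$. Let $x$ be the solution starting from $\underline\xi$, and put $\rho(t)=|x(t)|_Z$. We claim that $|f(x_t)|<\lambda\rho(t)$ for all $t\ge0$.

Otherwise, let $t\ge0$ be the first time of failure. On $[-\delta,t]$ we have $|\dot\rho|\le|\dot x|\le\lambda\rho$ almost everywhere. So $\rho(t)>0$, and $\rho\le\mathrm e^{\lambda\delta}\rho(t)$ on $[t-\delta,t]$. Comparing the history with its value at the midpoint, and using (3), we get
$$|x_t|_A\le|x(t-\delta/2)|_A+\frac\delta2\operatorname*{ess\,sup}_{[t-\delta,t]}|\dot x|\le(\eta+\lambda\delta/2)\,\mathrm e^{\lambda\delta}\rho(t).$$
Thus $|f(x_t)|<\lambda\rho(t)$, a contradiction. The claim gives $\rho(t)\ge\mathrm e^{-\lambda t}\rho(0)>0$ for all $t\ge0$.

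*Step 3: a degree argument.* Let $P_0$ be the component of $\mathbb S^n\setminus\operatorname{int}N$ containing $\infty$. Let $P$ be obtained by attaching $\partial P_0\times[0,\infty)$ to its boundary. Then $P$ is a connected oriented $n$-manifold with finitely generated fundamental group.

Define $J:P\to O$ as the inclusion on $P_0$ and by $J(\xi,t)=h_t(\xi)$ on the collar. This is possible by Step 2. Compact subsets of $\mathbb S^n\setminus A$ have compact preimages under $J$. The point $\infty$ has exactly one preimage, and $J$ is the identity near it.

Let $\pi:\tilde O\to O$ be the connected covering associated with $J_*\pi_1(P)$, and let $\tilde J:P\to\tilde O$ be a lift of $J$. The set $O'=\pi^{-1}(\mathbb S^n\setminus A)$ is connected, because it is the complement of a locally finite union of smooth arcs and $n\ge3$.

The map $\tilde J:\tilde J^{-1}(O')\to O'$ is proper. Its degree, computed at $\tilde J(\infty)$, is $\pm1$, so it is onto. Since $J^{-1}(\infty)$ is a single point, so is $\pi^{-1}(\infty)$. Therefore $\pi_1(O)=J_*\pi_1(P)$ is finitely generated, contrary to the choice of $Z$. ∎

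### B. Set stabilizability of the double integrator

Throughout this subsection, $n\ge3$ and $A$ is cell-like. We construct a feedback that stabilizes $K$ for $\ddot x=u$.

With one additional state $y$, the set $A_1$ has a Lyapunov function $W(x,y)$. The plan is to store $y$ in one component of the velocity. The difficulty arises where $\partial_yW=0$, since there the velocity that stores $y$ must also be a descent direction for $W$. We arrange this by general position.

**Lemma 1.** *Let $N$ be an open neighborhood of $A$.*

1. *For each $r>0$, the set $N\times(-r,r)$ contains a smooth closed $(n+1)$-ball with $A_1$ in its interior.*
2. *Let $\Gamma\subset\mathbb R^n$ be a compact smooth one-dimensional submanifold, possibly with boundary. Then $\varphi(A)\cap\Gamma=\emptyset$ for some diffeomorphism $\varphi$ that is isotopic to the identity with compact support in $N$.*

*Proof.* Let $N'\subset N$ be as in Proposition 1.

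Suppose first that $n\ge4$. By Proposition 1, $A_1$ has arbitrarily small open neighborhoods homeomorphic to $\mathbb R^{n+1}$. By Stallings' theorem [15] they are diffeomorphic to $\mathbb R^{n+1}$, which proves 1.

By duality, $H_1(N',N'\setminus A)\cong\check H^{n-1}(A)=0$, so $N'\setminus A$ is connected. Cover $\Gamma\cap A$ by finitely many disjoint compact arcs and circles in $\Gamma\cap N'$, which together form a neighborhood of $\Gamma\cap A$ in $\Gamma$. Replace each by a path or loop in $N'\setminus A$, keeping the endpoints at which it joins the rest of $\Gamma$. The old and new pieces are homotopic in $N$ relative to those endpoints. In dimension at least four, a generic homotopy of curves is an isotopy. Extend it to an ambient isotopy with compact support in $N$. The inverse of its final map proves 2.

Now let $n=3$, and take a smooth handlebody $H\subset N'$ with $A\subset\operatorname{int}H$. For 2, move the spine graph of $H$ off $\Gamma$ by a small isotopy, and then compress $H$ towards its spine.

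For 1, round the corners of $H\times[-r/2,r/2]$. The result is a $4$-ball $B$ with $1$-handles attached, and it is null-homotopic in $N\times(-r,r)$. The cores of the handles are therefore homotopic, relative to their ends and outside $\operatorname{int}B$, to arcs in an outer collar of $B$. In dimension four they are also isotopic to such arcs. After thinning the handles, we obtain an ambient isotopy of $N\times(-r,r)$ that carries the whole handlebody into the union of $B$ and its collar. The preimage of this union is the required ball. ∎

Fix a closed ball $\mathbb B\subset\mathbb R^n$ centered at $0$ with $A\subset\operatorname{int}\mathbb B$. Let $\bar x=\sigma(|x|)x$, where $\sigma$ is smooth and nondecreasing, vanishes exactly for $x\in\mathbb B$, and equals $1$ for large $|x|$. Put
$$W_0(x,y)=\tfrac12|\bar x|^2+\tfrac12(y+\bar x_1)^2,\qquad\Omega=\mathbb R^{n+1}\setminus A_1 .$$
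A smooth function $W:\Omega\to(0,\infty)$ is called *admissible* if it has no critical points, tends to $0$ at $A_1$, and equals $W_0$ outside a bounded set. We write $\Sigma=\{\partial_yW=0\}\subset\Omega$.

**Lemma 2.** *There are an admissible $W$ and numbers $2=t_1>t_2>\cdots\to0$ such that $W=y^2/2$ on $\mathbb B\times\{|y|\ge1\}$, and $W$ is a function of $y$ alone near each set $A\times\{\pm t_k\}$.*

*Proof.* In the coordinates $(x,y+\bar x_1)$, the radial derivative of $W_0$ is positive wherever $W_0>0$. So $B_1=\{W_0\le1/2\}$ is a smooth ball. We put $W=W_0$ outside its interior.

Choose a smooth convex body that contains $3\mathbb B\times[-1,1]$ and lies in $\{|y|\le1\}$. Its gauge $\nu$ equals $|y|$ on $\mathbb B\times\{|y|\ge1/3\}$, and $\nu<1/3$ on $A_1$. Put $\nu_s(x,y)=\nu(x,y/s)$.

Suppose that a smooth ball $B_{k-1}$ with $A_1$ in its interior has been chosen. Lemma 1 gives another such ball inside $\operatorname{int}B_{k-1}$ and within distance $1/k$ of $A_1$. By the disc theorem and a radial compression, there is a smooth embedding $\iota$ of $\mathbb R^{n+1}$ into this ball that is the identity near $A_1$. Choose $0<s<t_{k-1}$ so small that $\iota$ is the identity near $A\times[-s,s]$. Put $t_k=s/2$ and $B_k=\iota(\{\nu_s\le1/3\})$.

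On the shell $\iota(\{1/3\le\nu_s\le1\})$ define $W=4^{-k}\,\nu_s\circ\iota^{-1}$. Near $A\times\{\pm t_k\}$ this equals $4^{-k}|y|/s$. The region between this shell and $\partial B_{k-1}$ is diffeomorphic to $\mathbb S^n\times[0,1]$. By uniqueness of collars, $W$ extends smoothly across it without critical points. Since $\bigcap_kB_k=A_1$, the resulting function is admissible. ∎

We shall repeatedly use the following consequence of the chain rule.

**(F)** A diffeomorphic change of variables that keeps $x$ fixed preserves the set where the derivative of a function in the remaining variables vanishes. It also preserves the gradient in $x$ on that set.

**Lemma 3.** *There are an admissible $W$, compact neighborhoods $N_k$ of $A$ with $N_{k+1}\subset\operatorname{int}N_k$ and $\bigcap_{k\ge1}N_k=A$, and smooth maps $M_k:\mathbb R^n\to SO(n)$ with $M_0=I$, such that the following hold. Here $S_0=\mathbb R^{n+1}$ and $S_k=N_k\times[-t_k,t_k]$ for $k\ge1$.*

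1. *$M_k$ is smoothly homotopic to $M_{k-1}$ by a homotopy that is stationary outside a compact subset of $\operatorname{int}N_k$.*
2. *$\Sigma$ does not meet the lids $N_k\times\{\pm t_k\}$.*
3. *There is a smooth $q:\Omega\to\mathbb R^{n-1}$, equal to $-\bar x'$ outside a bounded set, such that for all $k\ge0$*
$$\nabla_xW\cdot M_k(x)\binom{y}{q}<0\quad\text{on }\Sigma\cap(S_k\setminus S_{k+1}).\tag{4}$$

*Proof.* *Step 1: generic functions.* For a diffeomorphism $\Phi=(\Phi^1,\dots,\Phi^n)$ of $\mathbb R^n$, let
$$\Gamma(W,\Phi)=\{(x,y)\in\Sigma:\ \nabla_xW\in\mathbb R\,\nabla\Phi^1(x)\}.$$
In the coordinates $\Phi$, this set is given by the $n$ equations $\partial_yW=0$ and $\nabla_{x'}W=0$. Call $W$ *generic for $\Phi$* if the set is a one-dimensional submanifold on which $(x,y)\mapsto x$ is an injective immersion.

This holds for a residual set of functions in the Whitney topology of $C^\infty(\Omega)$. Indeed, the equations define a submanifold of codimension $n$ in the space of $1$-jets. A vertical tangent imposes $2n>n+1$ independent conditions on the $2$-jet. Two distinct points over the same $x$ impose $3n>2n+2$ independent conditions on a pair of $1$-jets. Jet and multijet transversality give the claim.

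*Step 2: moving these curves away from $A$.* Start with $W$ from Lemma 2 and $\Phi_0=\mathrm{id}$. At stage $k\ge1$ we have $\Phi_{k-1}$, and a compact neighborhood $N_k\subset\operatorname{int}\mathbb B$ of $A$ so small that $W$ depends on $y$ alone near $N_k\times\{\pm t_k,\pm t_{k+1}\}$. Put $I_k=\{y:t_{k+1}\le|y|\le t_k\}$.

The compact set $\Sigma\cap(N_k\times I_k)$ misses the heights $\pm t_k$ and $\pm t_{k+1}$. Choose a cutoff $\chi$ that equals $1$ near this set and has compact support in $\{|x|_{N_k}<1/k\}\times\operatorname{int}I_k$. Replace $W$ by $W+\chi(W'-W)$, where $W'$ is generic for $\Phi_{k-1}$.

If $W'$ is close enough to $W$, values change by a factor between $1/2$ and $2$, and no critical point appears. Moreover, the new set $\Sigma\cap(N_k\times I_k)$ still lies in the interior of $\{\chi=1\}$. The projection of $\Gamma(W,\Phi_{k-1})\cap(N_k\times I_k)$ then lies in a compact one-dimensional submanifold of $\mathbb R^n$. Lemma 1, with $N=\operatorname{int}N_k$, gives a diffeomorphism $\varphi_k$ that moves $A$ off this submanifold.

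For $y\in I_k$ replace $W(x,y)$ by $W(\varphi_k(x),y)$. This changes nothing near the ends of $I_k$, so the new function is smooth and has no critical points. Put $\Phi_k=\Phi_{k-1}\circ\varphi_k$. At heights in $I_k$, the new set $\Gamma(W,\Phi_k)$ is the preimage of the old set $\Gamma(W,\Phi_{k-1})$ under $\varphi_k\times\mathrm{id}$. It therefore misses $A\times I_k$. Choose $N_{k+1}\subset\operatorname{int}N_k$ within distance $1/k$ of $A$, small enough for the next stage, and such that
$$\Gamma(W,\Phi_k)\cap(N_{k+1}\times I_k)=\emptyset.\tag{5}$$

The modifications take place in disjoint compact sets that accumulate only on $A_1$, and $\varphi_k\times\mathrm{id}$ preserves $S_k$. The final $W$ is therefore admissible. It satisfies (5) for all $k$, and
$$\partial_yW\ne0\ \text{ on all lids and on }N_1\times\{|y|\ge t_1\}.\tag{6}$$
Let $M_k$ be obtained from the columns $\nabla\Phi_k^1,\dots,\nabla\Phi_k^n$ by Gram–Schmidt. The isotopy of $\varphi_k$ gives assertion 1, and (6) gives assertion 2.

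Call a point of $\Gamma(W,\Phi_k)\cap(S_k\setminus S_{k+1})$, $k\ge0$, *exceptional*. At such a point $\nabla_xW=\lambda M_ke_1$ with $\lambda\ne0$. Since $M_k=M_{k-1}$ near $\partial N_k$, the map that equals $M_k$ on $S_k\setminus S_{k+1}$ is smooth on $\Omega$ away from the lids. Hence the exceptional set is closed in $\Omega$, and $\lambda$ is continuous on it.

By (5) and (6), there are no exceptional points in
$$T=\bigcup_{k\ge1}N_k\times\{|y|\ge t_k\}.$$
In particular, none lies over $A$. With $N_0=\mathbb R^n$ and $t_0=\infty$, every exceptional point over $N_k\setminus N_{k+1}$ has $|y|<t_k$ and belongs to $\Gamma(W,\Phi_k)$.

*Step 3: at most one exceptional point over each $x$.* Take $R$ so large that $N_1\subset\{|x|<R\}$, and that $\bar x=x$ and $W=W_0$ for $|x|\ge R$. In that region $\Sigma$ is given by $y=-x_1$, and $\nabla_xW=x$ on it. Thus
$$\nabla_xW\cdot(y,-x')<0\quad\text{on }\Sigma\cap\{|x|\ge R\}.\tag{7}$$

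Replace $W$ once more by $W+\chi(W'-W)$. This time $W'$ is generic for all $\Phi_k$. The cutoff $\chi$ has compact support in $\mathbb R^{n+1}$, and equals $1$ on an open ball containing $A_1$ and the closure of $\Sigma\cap\{|x|\le R\}$.

If $W'$ is close enough to $W$ in the Whitney topology, then admissibility and (5)–(7) persist, and $\Sigma\cap\{|x|\le R\}$ stays in that ball. There is now at most one exceptional point over each $x$ with $|x|<R$.

*Step 4: arranging $\lambda y<0$.* Let $x^0\in N_k\setminus N_{k+1}$ with $|x^0|<R$. If $(x^0,y^0)$ is exceptional, choose an increasing diffeomorphism $\psi_{x^0}$ of $\mathbb R$, with compact support in $(-t_k,t_k)$, such that $\lambda\psi_{x^0}(y^0)<0$. If there is no such point, take the identity.

By compactness, $\lambda\psi_{x^0}(y)<0$ at all exceptional points over some neighborhood of $x^0$. We choose this neighborhood inside $\{|x|<R\}\setminus N_{k+1}$. For $|x^0|\ge R$, the identity satisfies the same inequality near $x^0$, by (7).

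A locally finite partition of unity on $\mathbb R^n\setminus A$ combines these maps into a function $\psi(x,y)$. It satisfies $\partial_y\psi>0$, and $\lambda\psi<0$ at all exceptional points. Moreover, $\psi=y$ on $T$, for $|x|\ge R$, and outside a bounded set.

Extend $\psi$ by $\psi=y$ over $A$. The extension is smooth on $\Omega$, because $A\times(\mathbb R\setminus\{0\})\subset\operatorname{int}T$. So $(x,y)\mapsto(x,\psi)$ is a diffeomorphism of $\Omega$ that preserves every $S_k$ and fixes the lids. Take $\psi$ as the new coordinate $y$. By (F), admissibility, (6) and (7) persist, and now $\lambda y<0$ at every exceptional point.

*Step 5: choice of $q$.* At an exceptional point, the left side of (4) equals $\lambda y<0$ for every value of $q$. At any other point of $\Sigma$, it is a nonconstant affine function of $q$. So near each point of $\Omega$ some constant $q$ satisfies (4). By (7), $q=-\bar x'$ satisfies it outside a bounded set. The condition is convex in $q$, and a partition of unity completes the proof. ∎

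We now transfer $W$ to the phase space of the double integrator, whose points are written $z=(x,p)$.

**Lemma 4.** *There are a continuous proper function $U\ge0$ on $\mathbb R^{2n}$, vanishing exactly on $K$ and smooth elsewhere, and a smooth map $u:\mathbb R^{2n}\setminus K\to\mathbb R^n$, such that $X=(p,u)$ satisfies $XU<0$ off $K$. Outside a bounded set, $u$ is linear, $|\nabla U|\le C|z|$ and $XU\le-|z|^2/C$ for some $C>0$.*

*Proof.* *Step 1: separating the speeds.* Let $Q_k$ be the supremum of $|(y,q)|$ on $S_k\setminus S_{k+2}$, which is finite for $k\ge1$. Choose $c_k\in(0,1/4]$ inductively so that
$$c_kQ_k\le r_k/2,\qquad\text{where }r_k=c_1\cdots c_{k-1}t_k .$$
Then $r_{k+1}\le r_k/4$.

By assertion 2 of Lemma 3, there are smooth functions $\chi_k:\mathbb R^{n+1}\to[0,1]$ with $y\,\partial_y\chi_k\le0$ that equal $1$ on $S_{k+1}\cup(\Sigma\cap S_k)$, and vanish if $|y|\ge t_k$ or $|x|_{N_k}\ge1/k$. The product
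$$\mu=\prod_{k\ge1}\big(1-(1-c_k)\chi_k\big)$$
is locally finite on $\Omega$. It equals $1$ outside a bounded set and satisfies $y\,\partial_y\mu\ge0$. For $k\ge1$,
$$\mu|(y,q)|\le r_k/2\quad\text{on }S_{k+1}\setminus S_{k+2}\text{ and on }\Sigma\cap(S_k\setminus S_{k+1}),\tag{8}$$
$$\mu|y|\ge r_k\quad\text{if }|y|\ge t_k.\tag{9}$$

The map $(x,y)\mapsto(x,p_1)=(x,\mu y)$ is a diffeomorphism of $\Omega$, and it extends to a homeomorphism of $\mathbb R^{n+1}$ fixing $A_1$. Express $W$ and $g=\mu q+\bar x'$ in the variables $(x,p_1)$. The function $g$ has bounded support, and it tends to $0$ at $A_1$ by (8). Proposition 2 gives a function $W^*=\varrho\circ W$ that is smooth in $(x,p_1)$ on all of $\mathbb R^{n+1}$ and equals $W_0$ outside a bounded set.

*Step 2: the remaining velocity components.* Put $\ell=(4|g|^2+W^*)^{1/2}$. Take a smooth, compactly supported $\chi:\mathbb R^{n-1}\to[0,1]$ with $\chi(0)=1$ and $|\nabla\chi|\le1$. Define $\zeta(x,p)\in\mathbb R^{n-1}$ by
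$$p'=\zeta-\bar x'+\chi(\zeta/\ell)\,g,$$
where the last term is read as $0$ when $(x,p_1)\in A_1$.

That term is $\frac12$-Lipschitz in $\zeta$ and bounded by $|g|$. Hence $\zeta$ is well defined and continuous. Where $(x,p_1)\notin A_1$, it is smooth and $\partial\zeta/\partial p'$ is invertible. Near a point with $(x,p_1)\in A_1$ and $p'\ne0$, we have $\zeta=p'$, because $\ell$ is small there. Therefore
$$U_1(x,p)=W^*(x,p_1)+\tfrac12|\zeta|^2$$
is continuous and proper, vanishes exactly on $K$, and is smooth elsewhere.

Suppose that $\nabla_pU_1=0$ at a point outside $K$. Then $\zeta=0$ and $\partial_{p_1}W^*=0$. By (F), $p=\mu\cdot(y,q)$ for some $(x,y)\in\Sigma$, and $\nabla_xU_1$ is a positive multiple of $\nabla_xW(x,y)$.

*Step 3: rotating the velocities.* Define a smooth map $M:\mathbb R^n\times(0,\infty)\to SO(n)$ as follows. Let $M(x,r)=I$ for $r\ge r_1$, and $M(x,r)=M_k(x)$ for $r_{k+1}\le r\le r_k/2$. For $r_k/2\le r\le r_k$, let it follow the homotopy of Lemma 3.

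Near any $x\notin A$, $M$ is independent of $r$ for small $r$. So $(x,p)\mapsto(x,M(x,|p|)p)$ is a diffeomorphism of $\mathbb R^{2n}\setminus K$ that preserves $|p|$. Put
$$U(x,p)=U_1\big(x,M(x,|p|)^\top p\big),\qquad U(x,0)=U_1(x,0).$$

Let $(x,y)\in\Sigma\cap(S_k\setminus S_{k+1})$ and $r=\mu|(y,q)|$. If $k\ge1$, then $r\le r_k/2$ by (8). If $x\in N_{k+1}$, then $|y|>t_{k+1}$, so $r\ge r_{k+1}$ by (9). If $x\notin N_{k+1}$, all homotopies with index greater than $k$ are stationary at $x$. In every case $M(x,r)=M_k(x)$, where for $r=0$ we use the value for small $r$. By Step 2, (F) and (4),
$$\nabla_pU=0\ \Longrightarrow\ p\cdot\nabla_xU<0\qquad\text{off }K.\tag{10}$$

*Step 4: the feedback.* Outside a bounded set, $U=Q+(W^*-W_0)(x,p_1)$, where $Q=\frac12|\bar x|^2+\frac12|p+\bar x|^2$. The second term has bounded gradient.

For $u=-\kappa(x+p)$ and large $|x|$,
$$XQ=-|x|^2-(\kappa-1)|x+p|^2 .$$
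For bounded $x$, we have $XQ\le(\sup|D\bar x|-\kappa)|p|^2+O(1+|p|)$. So for large $\kappa$, this feedback satisfies the stated estimates outside a bounded set.

By (10), near each point off $K$ some constant $u$ gives $XU<0$. As in Artstein's theorem [19], a partition of unity combines these choices with the linear feedback. ∎

The last lemma slows this system down, so that it tolerates the error made when a velocity is read from a delayed position.

**Lemma 5.** *For each $\eta>0$ there are $b\in C^1(\mathbb R^{2n},\mathbb R^n)$, $m\in C^1(\mathbb R^{2n})$, and a continuous $V$ that is smooth off $K$, with the following properties. The functions $m$ and $V$ are nonnegative, proper, and vanish exactly on $K$. With $\xi=(x,v)$ and $Y(\xi)=(v,b(\xi))$,*
$$|Db|\le\eta,\qquad|\nabla m|\le\eta,\qquad|b|\le\eta m,\qquad|Ym|\le\eta m.\tag{11}$$
*Off $K$ we have $YV<0$ and, for all $d\in\mathbb R^n$ with $|d|\le m(\xi)$,*
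$$m|\nabla_xV|\le\eta|YV|,\qquad|\nabla_vV|\,|b(x,v+d)-b(x,v)|\le\eta|YV|.\tag{12}$$
*Finally, $|YV|$ and $|YV|/|\nabla V|$ tend to infinity with $|\xi|$.*

*Proof.* Write $\langle z\rangle=(1+|z|^2)^{1/2}$. By Lemma 4,
$$G=1+\frac{|X|}{\langle z\rangle}+|DX|+\frac{\langle z\rangle|\nabla U|}{|XU|}$$
is bounded outside each neighborhood of $K$. Choose a smooth $h\ge0$ that vanishes exactly on $K$, equals its maximum for $|z|\ge R$ with some $R$, and satisfies
$$h\le1/G,\qquad p\cdot\nabla_ph\ge0,\qquad|Dh|\le1,\qquad|D^2h|\le1 .$$
One may take $h=\sum_ja_j\big(1-\chi_j(x)\tilde\chi_j(|p|)\big)$ with sufficiently small $a_j>0$. Here the products are cutoffs that equal $1$ near $K$ and have supports shrinking to $K$, and each $\tilde\chi_j$ is nonincreasing.

Multiplying $h$ by a constant in $(0,1)$ preserves these properties. So $\max h$ can be made arbitrarily small, while the constants $C$ below depend only on $n$ and $R$.

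Put $\epsilon=h^{10}$ and $v=\epsilon p$. Then $|D\epsilon|\le Ch^9$ and $|D^2\epsilon|\le Ch^8$, and both vanish for $|z|\ge R$. Along each ray in $p$, the speed $|v|$ increases strictly from $0$ to $\infty$. Off $K$,
$$\Big(\frac{\partial v}{\partial p}\Big)^{-1}=\frac1\epsilon\Big(I-\frac{p\,\nabla_p\epsilon^\top}{\epsilon+p\cdot\nabla_p\epsilon}\Big).$$
Hence $z\mapsto\xi=(x,v)$ is a homeomorphism of $\mathbb R^{2n}$ that fixes $K$ and is a diffeomorphism off $K$. Its inverse satisfies $|\partial p/\partial v|\le Ch^{-11}$ and $|\partial p/\partial x|\le Ch^{-2}$. For any function $\psi$, expressed in the variables $\xi$, this gives
$$|\nabla_x\psi|\le Ch^{-2}|D_z\psi|,\qquad|D_\xi\psi|\le Ch^{-11}|D_z\psi|.\tag{13}$$

Define, as functions of $\xi$,
$$V=U,\qquad m=h^{17}\langle z\rangle,\qquad b=\epsilon X(\epsilon p)=\epsilon(X\epsilon)p+\epsilon^2u,$$
with $b=0$ on $K$. Then $Y$ is the vector field $\epsilon X$ in the new variables, so $YV=\epsilon XU<0$.

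From $|X|\le\langle z\rangle/h$ and $|DX|\le1/h$ we obtain
$$|b|\le Ch^{18}\langle z\rangle,\qquad|D_zb|\le Ch^{17},\qquad|D_zm|\le Ch^{16}.$$
Together with (13), this yields
$$|D_\xi b|\le Ch^6,\qquad|D_\xi m|\le Ch^5,\qquad|b|\le Chm,\qquad|Ym|\le Ch^8m .$$
The functions $b$ and $m$ are continuous and vanish on $K$, and their derivatives tend to $0$ at $K$. So they are $C^1$, and (11) holds if $\max h$ is small.

Since $h\le1/G$, we have $m|D_zU|\le h^{16}|XU|=h^6|YV|$. By (13),
$$m|\nabla_xV|\le Ch^4|YV|,\qquad m|D_\xi V|\le Ch^{-5}|YV|.\tag{14}$$

Also by (13), $h^{12}$ is $C$-Lipschitz in $\xi$. If $|z|\le R$ and $|d|\le m(\xi)$, then $|d|\le Ch^{17}$, and so $h(x,v+d)\le Ch(\xi)$. The same bound holds for $|z|\ge R$, where $h$ is maximal. Therefore $|b(x,v+d)-b(x,v)|\le Ch^6m$.

By (14), both left sides in (12) are now at most $Ch|YV|$, which proves (12) for small $\max h$. The last assertion follows from Lemma 4 and (14), since $h$ is constant for large $|z|$. ∎

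### C. Set ISS by means of a single time delay

We can now prove the converse of the first assertion of Theorem 1. The equation $\dot x(t)=x(t)-x(t-1)$ has a double characteristic root at zero. As in the Bogdanov–Takens reduction of delay equations [20], its slow motions are those of a double integrator.

**Theorem 3.** *Let $n\ge3$, let $A\subset\mathbb R^n$ be cell-like, and let $\delta>0$ and $L>2/\delta$. There is $F\in C^1(\mathbb R^{2n},\mathbb R^n)$ such that $\phi\mapsto F(\phi(0),\phi(-\delta))$ has Lipschitz constant at most $L$, and $A$ is ISS for*
$$\dot x(t)=F\big(x(t),x(t-\delta)\big)+w(t).\tag{15}$$

*Proof.* After rescaling time we may assume $\delta=1$. Apply Lemma 5 with $\eta\le1/100$ and $2+2\eta\le L$, and put
$$F(x,y)=x-y+\tfrac12\,b(x,x-y).$$
The Lipschitz bound follows from (11). Hence all solutions exist for $t\ge0$.

*Step 1: a perturbed double integrator.* Along a solution, define for $t\ge0$
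$$v(t)=2\Big(x(t)-\int_{t-1}^tx(s)\,ds\Big),\qquad d(t)=x(t)-x(t-1)-v(t).$$
Put $\xi=(x,v)$ and $g=\frac12b(x,v+d)+w$. Almost everywhere,
$$\dot x=v+d+g,\qquad\dot v=2g.\tag{16}$$

For $t\ge1$ we have $d(t)=\int_0^1(2s-1)\dot x(t-s)\,ds$. Insert (16) and integrate the term containing $v$ by parts. This gives
$$d(t)=\int_0^1(2s-1)(d+g)(t-s)\,ds-2\int_0^1s(1-s)\,g(t-s)\,ds .$$
Consequently,
$$|d(t)|\le\tfrac12\sup_{[t-1,t]}|d|+\operatorname*{ess\,sup}_{[t-1,t]}|g|,\qquad t\ge1.\tag{17}$$

*Step 2: bounding the error $d$.* Put $r=|x_0|_A+\|w\|$. We may assume $r>0$, since otherwise the solution is a constant in $A$. Let $a\in A$ attain $|x_0|_A$. Since $F(a,a)=0$, Gronwall's inequality gives a constant $C$, independent of the solution, such that for $0\le t\le1$
$$|x_t|_A\le Cr,\qquad|\xi(t)|_K\le Cr,\qquad|d(t)|<Cr\,\mathrm e^{-t/10}.\tag{18}$$

The ratio $|YV|/|\nabla V|$ is continuous and positive off $K$, and it tends to infinity with $|\xi|$. So there is $\theta\in\mathcal K_\infty$ with $\theta(s)\ge s/\eta$ such that, off $K$,
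$$m(\xi)\ge\theta(s)\ \Longrightarrow\ s|\nabla V|\le\eta|YV|.\tag{19}$$
Put
$$E(t)=\max\{Cr\,\mathrm e^{-t/10},\ \theta(\|w\|)\},\qquad H(t)=\max\{E(t),\ m(\xi(t))\}.$$

We claim that $|d(t)|<H(t)$ for all $t\ge0$. Otherwise, by (18), there is a first time $t^*>1$ of equality. Almost everywhere on $[0,t^*]$, (11) and (16) give
$$|g|\le2\eta H,\qquad|\dot\xi-Y(\xi)|\le(1+5\eta)H,\qquad\Big|\frac{\mathrm d}{\mathrm dt}m(\xi)\Big|\le3\eta H .$$
Thus $|\dot H|\le H/10$ almost everywhere on that interval, and $H\le\mathrm e^{1/10}H(t^*)$ on $[t^*-1,t^*]$. Then (17) yields
$$|d(t^*)|\le\big(\tfrac12+2\eta\big)\mathrm e^{1/10}H(t^*)<H(t^*),$$
a contradiction. This proves the claim, and shows that $|d+g|\le2H$ almost everywhere.

*Step 3: the ISS estimate.* Suppose that $m(\xi(t))\ge E(t)$. Then $H=m$, so $|d|\le m$ and $|d+g|\le2m$. By (16), (12) and (19), for almost every such $t$,
$$\begin{aligned}\dot V&=YV+\nabla_xV\cdot(d+g)+\nabla_vV\cdot\big(b(x,v+d)-b(x,v)+2w\big)\\&\le YV+5\eta|YV|\le\tfrac12YV .\end{aligned}$$

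The functions $V$ and $m$ are bounded above and below by $\mathcal K_\infty$ functions of $|\xi|_K$, and $|YV|$ is bounded below by one. The function $E$ is nonincreasing. Proposition 2 therefore gives $\beta_1\in\mathcal{KL}$ and $\gamma_1\in\mathcal K$, independent of the solution, such that
$$|\xi(t)|_K\le\beta_1(|\xi(s)|_K,t-s)+\gamma_1(E(s)),\qquad0\le s\le t .$$

With $s=0$ and (18), this bounds $|\xi|_K$ at all times by a $\mathcal K$ function of $r$. With $s=t/2$, it then gives
$$|\xi(t)|_K\le\beta_2(r,t)+\gamma_2(\|w\|)$$
for some $\beta_2\in\mathcal{KL}$ and $\gamma_2\in\mathcal K$. Hence $H(t)$ satisfies a bound of the same form.

By (16), $|\dot x|\le|\xi|_K+2H$. So for $t\ge1$,
$$|x_t|_A\le|\xi(t)|_K+\sup_{[t-1,t]}\big(|\xi|_K+2H\big).$$
Together with (18), this gives $|x_t|_A\le\beta_3(r,t)+\gamma_3(\|w\|)$ for all $t\ge0$, with $\beta_3\in\mathcal{KL}$ and $\gamma_3\in\mathcal K$. Finally, $\beta_3(r,t)\le\beta_3(2|x_0|_A,t)+\beta_3(2\|w\|,0)$, which proves (2). ∎

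**Corollary 1.** *Let $n\ge3$ and $\delta>0$. For a nonempty compact set $A\subset\mathbb R^n$, the following are equivalent.*

1. *$A$ is cell-like.*
2. *$A$ is ISS for some system (1).*
3. *For every $L>2/\delta$, $A$ is ISS for some $C^1$ system (15) with Lipschitz constant at most $L$.*
4. *$A\times\{0\}$ is globally asymptotically stable for $\ddot x=b(x,\dot x)$, for some $b$ of class $C^1$.*

*The number $2$ in statement 3 cannot be replaced by a smaller one.*

*Proof.* Theorems 1 and 3 give the equivalence of statements 1–3, and Theorem 2 gives sharpness. Lemma 5 shows that 1 implies 4.

Assume 4, and let $N$ be a neighborhood of $A$. The flow keeps $K$ inside $K$, and it eventually carries a ball containing $K$ into $N\times\mathbb R^n$. So $K$ is null-homotopic in $N\times\mathbb R^n$. Projecting to $\mathbb R^n$ proves 1. ∎

### D. Comparative Review

- The theorems of [1] assume a Razumikhin function or a delay-free stabilizing feedback. For autonomous, locally Lipschitz data, and global stability with zero offset, Theorem 1 confines both hypotheses to cellular sets. Corollary 1 describes all the sets that can be ISS.
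- The closest earlier construction is that of Pinto de Moura, Robinson and Sánchez-Gabites [10], which builds on [6]. In high dimensions, they make $A\times\{0\}$ the global attractor of a gradient system in $\mathbb R^{n+1}$. The idea of adding a dimension comes from there, and Lemma 2 refines their Lyapunov function. Their additional coordinate is a free state. In (15) no such state is available, and Lemmas 3–5 recover it from the motion of $x$.
- Coron and Praly [21] showed that adding an integrator can make an equilibrium stabilizable. Kvalheim [22] showed that fully actuated second-order systems on compact manifolds can reproduce any smooth first-order dynamics. Corollary 1 shows that in $\mathbb R^n$ they reach strictly more targets than first-order dynamics, and identifies those targets. By contrast, dynamic feedback does not remove the obstruction caused by a noncontractible state space [23].
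- Kuehn and Kuntz [24] study the product $L\delta$ as a measure of memory for approximation by neural delay equations. They obtain negative results for small values and positive results for large ones. For stabilization of all cell-like sets, Theorems 2 and 3 locate the transition exactly. It lies above the value $1/\mathrm e$ of the small-delay theory [11], [12].

## IV. Comparison using Examples

### A. Example 1

Let $A\subset\mathbb R^3$ be the Fox–Artin arc [25], which is contractible but not cellular. By Theorem 1, it is not ISS for any locally Lipschitz delay-free closed loop in $\mathbb R^3$. By Theorem 3, for each $\delta>0$ there is a $C^1$ plant
$$\dot x(t)=F\big(x(t),u(t-\delta)\big)+w(t)$$
for which the feedback $u=x$ makes $A$ ISS. This loop admits no Razumikhin function of the kind in Theorem 1.

The same holds for the arcs and topological balls of [7] that are not even local attractors of a flow.

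### B. Example 2

The phenomenon also occurs for smooth sets. Mazur [26] constructed a compact contractible smooth $4$-manifold whose boundary is not simply connected and whose double is $\mathbb S^4$. It therefore embeds as a smooth domain $A\subset\mathbb R^4$.

The complement of a cellular set in $\mathbb R^4$ is homeomorphic to $\mathbb R^4\setminus\{0\}$ [13], whose ends are simply connected. The complement of $A$ has the end $\partial A\times(0,1)$, so $A$ is not cellular.

Thus this smooth domain is ISS for a system (15) with Lipschitz constant at most $L$ whenever $L\delta>2$. It is ISS for no locally Lipschitz delay-free system, and for no system with $\mathrm eL\delta<1$.

## V. Conclusion

For $n\ge3$, the compact sets that can be ISS for autonomous, locally Lipschitz time delay systems are exactly the cell-like sets. One discrete delay suffices, and $2$ is the sharp threshold of $L\delta$ for reaching all of them.

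The construction is an existence proof. It uses the current state as well as the delayed one, and $F$ depends on the exact value of $\delta$. We have not settled the borderline case $L\delta=2$. For an individual cell-like set that is not cellular, the threshold lies in $[1/\mathrm e,2]$, and we have determined it only for the sets of Theorem 2. The classification also remains open for the other distance introduced in [1], namely $\max_s|\phi(s)|_A$, which permits motion inside $A$.
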